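\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\hl}{\mathrm{HyperLTL}}
\newcommand{\hi}{\mathrm{HyperLTL}^{\infty}}
\newcommand{\hq}{\mathrm{HyperQPTL}}
\newcommand{\hp}{\mathrm{HyperQPTL}^{+}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mg}{{}^\smallfrown}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ts}{\mathfrak{T}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\pr}[1]{\mathtt{#1}}
\renewcommand{\phi}{\varphi}

\title{Interpolation Closures of HyperLTL and HyperQPTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

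\begin{document}
\maketitle

\begin{abstract}
QPTL is the least extension of LTL with Craig interpolation, which makes it a canonical logic for trace properties. For hyperproperties, it has two counterparts: HyperQPTL, whose model-checking problem is decidable, and HyperQPTL$^+$, whose model-checking problem is equivalent to truth in third-order arithmetic.

We investigate which hyperlogics are canonical in the same sense. Extensions are required to be closed under Boolean operations and renaming, and extensions of HyperQPTL also under its propositional quantifiers. The least extension of HyperLTL with interpolation is computable infinitary HyperLTL, so no extension with decidable model-checking has interpolation. Whether HyperQPTL has a least such extension is independent of ZFC, if ZFC is consistent: under $V=L$ it is HyperQPTL$^+$, while after adding a Cohen subset of $\omega_1$ there is none. Along the way, we show in ZFC that HyperQPTL$^+$ expresses exactly the hyperproperties definable in third-order arithmetic.
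\end{abstract}

\section{Introduction}

A hyperproperty~\cite{CS} constrains the set of all executions of a system rather than each execution on its own. The basic linear-time logic for hyperproperties is $\hl$~\cite{CFKMRS}, and there are two ways of adding propositional quantification to it. In $\hq$~\cite{Rabe}, a quantified proposition is a single sequence of truth values shared by all traces. In $\hp$~\cite{FHHT}, it may differ from trace to trace, so that existential quantification amounts to hiding a proposition.

The choice has a large effect on complexity. Model-checking is decidable for $\hq$~\cite{Rabe}. Regaud and Zimmermann~\cite{RZ} showed that for $\hp$ it is equivalent to truth in third-order arithmetic, and that $\hp$ is as expressive as second-order $\hl$~\cite{BFFM,FZ}. They also showed that satisfiability rises from $\Sigma^1_1$-complete for $\hl$~\cite{FKTZ} to $\Sigma^2_1$-complete for $\hq$.

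For trace properties, one does not have to choose. QPTL is decidable and closed under hiding. It is also forced upon us by \emph{Craig interpolation}, the property that every valid implication factors through a sentence over the shared propositions. Interpolation guarantees that a logic can describe the interface between two of its own specifications. LTL lacks it, and Gheerbrant and ten Cate~\cite{GtC} proved that the least extension of LTL having it is the linear-time $\mu$-calculus, which is as expressive as QPTL. We call such a least extension an \emph{interpolation closure}. For hyperlogics, this raises three questions:
\begin{itemize}
\item Is there an extension of $\hl$ that has both interpolation and decidable model-checking?
\item Does $\hl$ have an interpolation closure?
\item Is $\hp$ the interpolation closure of $\hq$, or does a weaker logic suffice?
\end{itemize}
Throughout, extensions are closed under Boolean operations and renaming. Extensions of $\hq$ are in addition closed under the propositional quantifiers of $\hq$.

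We answer all three questions. The interpolation closure of $\hl$ is obtained by allowing computable infinite conjunctions and disjunctions (Theorem~\ref{thm:hl}). Hence, every extension with interpolation contains a single sentence whose model-checking problem is undecidable. This remains true if implications are evaluated over finite transition systems only (Theorem~\ref{thm:mc}).

Our main result concerns the third question, which the usual axioms of set theory do not decide (Theorem~\ref{thm:main}). Under the axiom of constructibility $V=L$, every extension of $\hq$ with interpolation contains all of $\hp$. After adding one Cohen subset of $\omega_1$ to any model of ZFC, $\hq$ has no interpolation closure at all. Both parts use a ZFC result that lifts the complexity bounds of~\cite{RZ} to expressiveness: hiding applied to $\hq$ yields exactly the $\Sigma^2_1$ hyperproperties, and $\hp$ expresses exactly the hyperproperties definable in third-order arithmetic (Theorem~\ref{thm:capture}).

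Hyperlogics have been compared with first- and second-order logics before~\cite{CFHH,CHO}, but we are not aware of earlier work on their interpolation properties. Theorem~\ref{thm:hl} is the counterpart of a classical theorem on $\omega$-logic~\cite{Barwise,MSS}, and its proof adapts Vaught's transforms~\cite{Vaught}. The finite-state part of Theorem~\ref{thm:mc} follows a pattern known from finite model theory~\cite{Gurevich}. For Theorem~\ref{thm:main}, we combine the well-orders of Addison~\cite{Addison} with Craig's derivation of Beth's theorem~\cite{Craig}, and we use the club filter and its dual, whose separability is a classical test question~\cite{MV}. The new step is to turn truth in two incompatible forcing extensions into two hyperlogics with interpolation.

\section{Preliminaries}

We fix a countably infinite supply of propositions and let $\ap$ range over its finite subsets. A trace over $\ap$ is an element of $(2^\ap)^\omega$. For $\ap'\subseteq\ap$, the trace $t|_{\ap'}$ arises from $t$ by deleting the propositions outside $\ap'$. For traces $t,t'$ over disjoint sets, $t\mg t'$ is their pointwise union. Both operations are applied to sets of traces elementwise. We write $\Tr(\ts)$ for the set of traces of a finite transition system~$\ts$.

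A \emph{hyperproperty} $H$ over $\ap$ is a set of nonempty sets of traces over $\ap$. Its \emph{projection} to $\ap'\subseteq\ap$ is $\{T|_{\ap'}\mid T\in H\}$, and its model-checking problem is $\{\ts\mid\Tr(\ts)\in H\}$. For $H_1$ over $\ap_1$ and $H_2$ over $\ap_2$, we write $H_1\models H_2$ if $T|_{\ap_1}\in H_1$ implies $T|_{\ap_2}\in H_2$ for all nonempty $T$ over $\ap_1\cup\ap_2$. An \emph{interpolant} is a hyperproperty $H$ over $\ap_1\cap\ap_2$ with $H_1\models H$ and $H\models H_2$.

A \emph{hyperlogic} $\Lg$ assigns to each $\ap$ a set $\Lg(\ap)$ of hyperproperties over $\ap$, subject to two conditions:
\begin{itemize}
\item $\Lg(\ap)$ is closed under finite unions and complement.
\item For $H\in\Lg(\ap)$ and injective $\rho\colon\ap\to\ap'$, the set of all $T$ over $\ap'$ such that $T|_{\rho(\ap)}$, renamed by $\rho^{-1}$, is in $H$ belongs to $\Lg(\ap')$.
\end{itemize}
Hyperlogics are ordered by inclusion, and we identify a sentence with its set of models. We say that $\Lg$ \emph{has interpolation} if every entailment between members of $\Lg$ has an interpolant in $\Lg$. An \emph{$\Lg$-projection} is a projection of a member of $\Lg$. A set \emph{separates} $A$ from $B$ if it contains $A$ and is disjoint from $B$.

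\begin{lemma}\label{lem:sep}
A hyperlogic $\Lg$ has interpolation if and only if any two disjoint $\Lg$-projections over the same propositions are separated by a member of $\Lg$.
\end{lemma}

\begin{proof}
Let $\ap=\ap_1\cap\ap_2$. Sets $T_1$ over $\ap_1$ and $T_2$ over $\ap_2$ with $T_1|_\ap=T_2|_\ap$ are the two projections of the set $\{t\mid t|_{\ap_1}\in T_1\text{ and }t|_{\ap_2}\in T_2\}$. Hence, $H_1\models H_2$ holds if and only if the projections to $\ap$ of $H_1$ and of the complement of $H_2$ are disjoint. The interpolants are exactly the hyperproperties separating the former from the latter. Every pair of $\Lg$-projections has this form, as the hidden propositions can be renamed apart.
\end{proof}

In particular, a hyperlogic that is closed under projection has interpolation. Conversely, if $\Lg$ has interpolation and both $H$ and its complement are $\Lg$-projections, then $H$ is in $\Lg$.

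A \emph{real} is a subset of $\N$. Third-order arithmetic has first-order variables for numbers, second-order variables $r,r',\ldots$ for reals, and third-order variables $X,Y,\ldots$ for sets of reals. A formula is \emph{second-order} if it has no third-order quantifiers. A trace over $\{\pr p_1,\ldots,\pr p_k\}$ is a $k$-tuple of reals, so a set $T$ of traces can serve as a $k$-ary predicate in such formulas. A hyperproperty, or a relation on reals and sets of reals, is \emph{third-order definable} if it is defined by a formula without parameters. It is $\Sigma^2_1$ if the formula has the form $\exists X_1\ldots\exists X_m.\,\chi$ with $\chi$ second-order, and $\Delta^2_1$ if its complement is $\Sigma^2_1$ as well. The classes $\Sigma^1_1$ and $\Delta^1_1$ (hyperarithmetical) are also understood without parameters.

\section{HyperLTL}

In this section, we introduce $\hl$ and its infinitary version, and show that the latter is the interpolation closure of the former. An \emph{extension of $\hl$} is a hyperlogic containing $\hl$.

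\subsection{Syntax and Semantics}

The formulas of $\hl$ are
\[
\phi ::= \exists\pi.\,\phi\mid\forall\pi.\,\phi\mid\psi,
\qquad
\psi ::= \pr p_\pi\mid\neg\psi\mid\psi\vee\psi\mid\X\psi\mid\psi\U\psi .
\]
Over a nonempty set $T$, trace variables $\pi$ range over $T$, and $\psi$ is evaluated at position~$0$ as in LTL. The atom $\pr p_\pi$ holds at position $n$ if $\pr p$ holds at position $n$ of the trace assigned to $\pi$. We use $\F$, $\G$, and the other connectives as usual. We also allow quantifiers below Boolean connectives, since such formulas can be made prenex.

A sentence of \emph{computable infinitary $\hl$}, written $\hi$, is a computable tree in $\N^*$ without infinite branches, together with a computable labeling of its nodes. A node $\nu$ is labeled
\begin{itemize}
\item by $\bigvee$ or $\bigwedge$, and has any number of children, or
\item by $\exists$ or $\forall$, and has exactly one child, or
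\item by a literal ``$\pr p\in\pi_j(n)$'' or ``$\pr p\notin\pi_j(n)$'' with $j<d(\nu)$, and is a leaf.
\end{itemize}
Here $d(\nu)$ is the number of quantifier nodes strictly above $\nu$. A \emph{configuration} is a pair $(\nu,s)$, where $s$ is a sequence of $d(\nu)$ traces. Its successors over $T$ are the pairs $(\nu',s)$ for the children $\nu'$ of $\nu$ or, if $\nu$ is a quantifier node, the pairs $(\nu',st)$ with $t\in T$. Truth is defined by well-founded recursion: literals are evaluated in $s$, the labels $\bigvee$ and $\exists$ require some successor to be true, and $\bigwedge$ and $\forall$ require all successors to be true. The set $T$ is a model if the root is true with the empty sequence.

This defines a hyperlogic. It contains $\hl$, since temporal operators unfold into computable disjunctions and conjunctions over positions. Every satisfiable sentence has a countable model: start with one trace of a model and close under witnesses for true $\exists$-configurations and counterexamples for false $\forall$-configurations.

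\subsection{The Interpolation Closure of HyperLTL}

We begin with the lower bound. The next lemma is the translation of arithmetic from~\cite{RZ}, extended by a predicate for the visible traces and with the range of the second-order quantifiers left open. For a nonempty set $\Ss$ of reals, we write $\Ss\models\chi$ if $\chi$ holds with its second-order quantifiers restricted to $\Ss$. First-order quantifiers always range over $\N$.

\begin{lemma}\label{lem:sim}
Let $\ap=\{\pr p_1,\ldots,\pr p_k\}$, let $\pr x\notin\ap$, and let $\chi(T,X_1,\ldots,X_m)$ be a second-order formula. There is a $\hl$ sentence $\phi_\chi$ such that the following are equivalent for every nonempty set $T$ of traces over $\ap$ and every nonempty set $\Ss$ of reals:
\begin{enumerate}
\item $\phi_\chi$ has a model $T'$ with $T'|_\ap=T$ and $T'|_{\{\pr x\}}=\Ss$.
\item $T\subseteq\Ss^k$, and there are $X_1,\ldots,X_m\subseteq\Ss$ with $\Ss\models\chi(T,X_1,\ldots,X_m)$.
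\end{enumerate}
\end{lemma}

\begin{proof}
Consider the traces in which $\pr a$, $\pr b$, and $\pr c$ hold exactly once, at positions $a$, $b$, and $c$, and in which either $\pr{add}$ always holds, $\pr{mult}$ never holds, and $a+b=c$, or $\pr{mult}$ always holds, $\pr{add}$ never holds, and $a\cdot b=c$. There is a satisfiable $\hl$ sentence $\theta$ all of whose models project to exactly this set of traces~\cite{FKTZ} (see also~\cite{RZ}). We take its propositions, and further propositions $\pr m_1,\ldots,\pr m_m$, to be fresh.

We may assume that $\chi$ has no nested terms and no equalities between variables. Replace each quantified variable $v$ by a trace variable $\pi_v$. A trace represents the number at which $\pr a$ holds, and the real consisting of the positions at which $\pr x$ holds. Translate the atoms by
\begin{align*}
y<z &\;\mapsto\; \F(\pr a_{\pi_y}\wedge\X\F\,\pr a_{\pi_z}),\\
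y\in r &\;\mapsto\; \F(\pr a_{\pi_y}\wedge\pr x_{\pi_r}),\\
y+y'=z &\;\mapsto\; \exists\pi.\ \pr{add}_\pi\wedge\F(\pr a_\pi\wedge\pr a_{\pi_y})\wedge\F(\pr b_\pi\wedge\pr a_{\pi_{y'}})\wedge\F(\pr c_\pi\wedge\pr a_{\pi_z}),\\
r\in X_j &\;\mapsto\; \exists\pi.\ (\pr m_j)_\pi\wedge\G(\pr x_\pi\leftrightarrow\pr x_{\pi_r}),\\
T(r_1,\ldots,r_k) &\;\mapsto\; \exists\pi.\ \textstyle\bigwedge_i\G((\pr p_i)_\pi\leftrightarrow\pr x_{\pi_{r_i}}),
\end{align*}
and treat multiplication like addition. Let $\phi_\chi$ be the conjunction of the result, of $\theta$, and of the sentences $\forall\pi.\exists\pi'.\,\G((\pr p_i)_\pi\leftrightarrow\pr x_{\pi'})$ for $1\le i\le k$. The latter express $T\subseteq\Ss^k$.

Given a model $T'$, let $X_j$ contain the reals represented by those traces that have $\pr m_j$ at position~$0$. The traces of $T'$ represent all numbers and exactly the reals in $\Ss$, and each atom is translated correctly. So the first statement implies the second. For the converse, take all traces $t\mg u_r\mg v$, where $t\in T$, $r\in\Ss$, and $v$ ranges over a fixed model of $\theta$. Here $u_r$ has $\pr x$ at the positions in $r$, and has $\pr m_j$ at position~$0$ if and only if $r\in X_j$.
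\end{proof}

\begin{lemma}\label{lem:hlb}
Every $\hi$ sentence defines a $\hl$-projection.
\end{lemma}

\begin{proof}
Fix a sentence. Using a computable coding of tuples by numbers, encode a configuration $(\nu,s)$ by the real $\{\langle0,\nu\rangle\}\cup\{\langle1,j,n,i\rangle\mid\pr p_i\in s_j(n)\}$. Since the labeled tree is computable, the following are expressible with first-order quantifiers only: $r$ encodes a configuration with a given label, $r$ encodes a true literal, and $r'$ encodes the successor of $r$ for a given child (and a given trace).

Let $\chi(T,X)$ state that the code of the root configuration exists and is in $X$, and that for every code $r$ of a configuration
\begin{itemize}
\item the codes of all its successors over $T$ exist, and
\item $r\in X$ holds if and only if the clause for its label is satisfied, reading ``true'' as ``has its code in $X$''.
\end{itemize}
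Suppose that $T\subseteq\Ss^k$ and $\Ss\models\chi(T,X)$. By the first item, the codes in $\Ss$ are closed under successors. By the second item and well-founded induction, such a code is in $X$ if and only if its configuration is true. Hence, $T$ is a model. Conversely, if $T$ is a model, take $\Ss=2^\N$ and let $X$ be the set of codes of true configurations. By Lemma~\ref{lem:sim}, the sentence defines a projection of $\phi_\chi$.
\end{proof}

We turn to the upper bound. For a hyperproperty $H$, let $\widehat H$ be the set of infinite sequences $e$ of traces with $\{e_0,e_1,\ldots\}\in H$. We view $\widehat H$ as a subset of Cantor space.

\begin{lemma}\label{lem:vaught}
If $\widehat A$ and $\widehat B$ are disjoint $\Sigma^1_1$ sets, then some $\hi$ sentence holds in all countable members of $A$ and in no countable member of $B$.
\end{lemma}

\begin{proof}
By the Suslin--Kleene theorem~\cite[Section~7B]{Moschovakis}, disjoint $\Sigma^1_1$ sets are separated by a set with a computable Borel code. Such a code is a computable well-founded tree whose inner nodes are unions and intersections and whose leaves are conditions $\pr p\in e_j(n)$ or $\pr p\notin e_j(n)$. Fix a code for a set separating $\widehat A$ from $\widehat B$, and let $C_\nu$ be the set coded at node $\nu$.

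We define formulas $\theta_{\nu,k}$ with free variables among $\pi_0,\ldots,\pi_{k-1}$. If $\nu$ is a leaf referring to $e_j$, then $\theta_{\nu,k}$ is the corresponding literal, preceded by $\forall\pi_k\ldots\forall\pi_j$ if $j\ge k$. If $\nu$ is an intersection or a union, respectively, then $\theta_{\nu,k}$ is
\[
\bigwedge_{\nu'}\theta_{\nu',k}
\qquad\text{or}\qquad
\bigwedge_{\ell\ge k}\forall\pi_k\ldots\forall\pi_{\ell-1}.\ \bigvee_{\nu'}\ \bigvee_{m\ge\ell}\exists\pi_\ell\ldots\exists\pi_{m-1}.\ \theta_{\nu',m},
\]
where $\nu'$ ranges over the children of $\nu$. The formula $\theta_{\mathrm{root},0}$ is a computable well-founded tree, and thus a sentence of $\hi$.

Let $T$ be nonempty and countable, and equip $T^\omega$ with the product of the discrete topologies. By induction, $\theta_{\nu,k}$ holds of $s\in T^k$ if and only if $C_\nu$ is comeager in the cylinder of sequences extending $s$. This is immediate for leaves and intersections. A countable union of sets with the Baire property is comeager in a cylinder if and only if every subcylinder has a subcylinder in which one of the sets is comeager, which is what the second formula states.

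The sequences that enumerate all of $T$ are comeager. They lie in $C_{\mathrm{root}}$ if $T\in A$, and outside $C_{\mathrm{root}}$ if $T\in B$. So $\theta_{\mathrm{root},0}$ is as required.
\end{proof}

Together, the two bounds characterize $\hi$.

\begin{theorem}\label{thm:hl}
$\hi$ is the interpolation closure of $\hl$. Moreover, it is the only extension $\Lg$ of $\hl$ with interpolation such that every nonempty $H\in\Lg$ has a countable member and $\widehat H$ is $\Sigma^1_1$ for every $H\in\Lg$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hlb}, every $\hi$ sentence and its negation define $\hl$-projections. So every extension with interpolation contains $\hi$.

If $H$ is in $\hi$, then $\widehat H$ is $\Sigma^1_1$: guess the truth values of the countably many configurations and check the clauses. Now, let $\phi_1$ and $\phi_2$ be $\hi$ sentences with disjoint projections to $\ap$, and let $A_i$ consist of the projections of the countable models of $\phi_i$. Then $\widehat{A_1}$ and $\widehat{A_2}$ are disjoint $\Sigma^1_1$ sets. Let $\theta$ be the sentence from Lemma~\ref{lem:vaught}. Neither $\phi_1\wedge\neg\theta$ nor $\phi_2\wedge\theta$ has a countable model, so neither has a model. Thus, $\theta$ separates the projections, and $\hi$ has interpolation by Lemma~\ref{lem:sep}.

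Finally, let $\Lg$ have the stated properties and let $H\in\Lg$. Applying Lemma~\ref{lem:vaught} to $H$ and its complement yields a $\hi$ sentence that agrees with $H$ on countable sets. Their symmetric difference is in $\Lg$ and has no countable member, so it is empty.
\end{proof}

Next, we answer the first question from the introduction. A \emph{finite-state model} is a model of the form $\Tr(\ts)$.

\begin{theorem}\label{thm:mc}
\leavevmode
\begin{enumerate}
\item If an extension of $\hl$ has interpolation, then every hyperarithmetical set $K\subseteq\N$ reduces to the model-checking problem of one of its members.
\item There are $\hl$ sentences $\phi_0$ and $\phi_1$ that share only the proposition $\pr p$ and satisfy $\phi_0\models\neg\phi_1$, with the following property. Every hyperproperty over $\{\pr p\}$ that separates the projections of the finite-state models of $\phi_0$ from those of $\phi_1$ has an undecidable model-checking problem.
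\end{enumerate}
\end{theorem}

\begin{proof}
Let $t_n$ be the trace in which $\pr p$ holds only at position $n$. A transition system with trace set $\{t_n\}$ can be computed from $n$.

For the first claim, let $A$ contain the sets in which some trace has $\pr p$ at some position in $K$. Then $\widehat A$ is $\Delta^1_1$. By Lemma~\ref{lem:vaught}, some $\hi$ sentence holds in $\{t_n\}$ if and only if $n\in K$. By Theorem~\ref{thm:hl}, the extension contains this sentence.

For the second claim, fix a deterministic counter machine with halting states $h_0$ and $h_1$ such that the sets $K_0$ and $K_1$ of inputs leading to them are not separated by any decidable set. The sentence $\phi_i$ uses its own auxiliary propositions and states the following:
\begin{itemize}
\item $\pr p$ holds exactly once in each trace, at the same position $n$ in all traces.
\item Each trace carries one state at position~$0$ and one marked position for each counter and for a clock.
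\item Some trace encodes the initial machine configuration for input $n$.
\item For each trace whose state is not $h_i$, some trace encodes the next machine configuration and has a smaller clock value. In particular, the state $h_{1-i}$ does not occur.
\end{itemize}
Since clock values cannot decrease forever, the projection of $\phi_i$ is $\{\{t_n\}\mid n\in K_i\}$. So $\phi_0\models\neg\phi_1$. For $n\in K_i$, the halting run yields a model consisting of finitely many ultimately constant traces, which is a finite-state model. Hence, a separating hyperproperty with decidable model-checking would yield a decidable set separating $K_0$ from $K_1$.
\end{proof}

\section{HyperQPTL and HyperQPTL$^+$}

By Theorem~\ref{thm:mc}, $\hq$ does not have interpolation. In this section, we determine the expressiveness of its projections and of $\hp$. We then show that the existence of its interpolation closure is independent of ZFC.

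\subsection{Syntax and Semantics}

Both logics add quantifiers $\exists\pr q$ and $\forall\pr q$ to the prefix of a $\hl$ sentence over $\ap$. We assume that each quantified proposition lies outside $\ap$ and is quantified once.

In $\hq$, the proposition $\pr q$ ranges over reals, and a new atom $\pr q$ holds at the positions in that real. In $\hp$, quantifying $\pr q$ replaces the current set of traces by a set that also carries $\pr q$ and projects onto the current one. Later trace quantifiers range over the new set, and atoms $\pr q_\pi$ may be used for the variables they bind.

An \emph{extension of $\hq$} is a hyperlogic $\Lg$ that contains $\hq$ and is closed under \emph{uniform quantification}: for $\pr q\notin\ap$ and $H\in\Lg(\ap\cup\{\pr q\})$, the hyperproperty
\[
\{T\mid T\mg t\in H\text{ for some trace $t$ over }\{\pr q\}\}
\]
is in $\Lg(\ap)$. The logic $\hp$ is such an extension~\cite{FHHT}, since uniformity is expressed by $\forall\pi.\forall\pi'.\,\G(\pr q_\pi\leftrightarrow\pr q_{\pi'})$. It is closed under projection by definition, and hence has interpolation.

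\subsection{HyperQPTL$^+$ Captures Third-order Arithmetic}

\begin{lemma}\label{lem:sigma}
The $\hq$-projections are exactly the $\Sigma^2_1$ hyperproperties.
\end{lemma}

\begin{proof}
The semantics of a $\hq$ sentence is a second-order formula about its model. Projection adds one existential quantifier over sets of traces, which can be encoded as sets of reals. Conversely, let $H$ be defined by $\exists X_1\ldots\exists X_m.\,\chi$. Conjoin the sentence $\phi_\chi$ of Lemma~\ref{lem:sim} with the sentence $\forall\pr q.\exists\pi.\,\G(\pr q\leftrightarrow\pr x_\pi)$ from~\cite{RZ}. This enforces $\Ss=2^\N$, so the projection of the conjunction is $H$.
\end{proof}

To reason about arbitrary extensions, we pass from hyperproperties to relations. Assign a proposition $\pr q^r$ to every second-order variable $r$, and propositions $\pr x^X$ and $\pr m^X$ to every third-order variable $X$. A set $T$ of traces over these propositions determines the values
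\[
r(T)=\{n\mid\pr q^r\in t(n)\text{ for all }t\in T\},
\qquad
X(T)=\{t|_{\{\pr x^X\}}\mid t\in T\text{ and }\pr m^X\in t(0)\}.
\]
Every assignment to finitely many variables arises in this way. For a relation $R$ in finitely many variables, let $H_R$ contain the sets $T$ whose values satisfy $R$. Given a hyperlogic $\Lg$, let $\Gamma$ be the class of relations $R$ with $H_R\in\Lg$. Let $\exists\Gamma$ be the class of relations $\exists X_1\ldots\exists X_m.\,R$ with $R\in\Gamma$.

\begin{lemma}\label{lem:gamma}
Let $\Lg$ be an extension of $\hq$ with interpolation.
\begin{enumerate}
\item $\Gamma$ contains all $\Delta^2_1$ relations. It is closed under Boolean operations, under renaming and adding variables, and under second-order quantification.
\item Any two disjoint relations in $\exists\Gamma$ are separated by a relation in $\Gamma$. In particular, a relation is in $\Gamma$ if it and its complement are in $\exists\Gamma$.
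\item If $\exists\Gamma=\Gamma$, then $\Lg$ contains every third-order definable hyperproperty.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sep} and Lemma~\ref{lem:sigma}, $\Lg$ contains every $\Delta^2_1$ hyperproperty, and $H_R$ is $\Delta^2_1$ whenever $R$ is. The hyperproperty $H_{\exists r.R}$ is obtained from $H_R$ by uniform quantification of $\pr q^r$. The other closure properties hold for every hyperlogic. This proves the first claim.

The hyperproperty $H_{\exists X.R}$ is the projection of $H_R$ that hides $\pr x^X$ and $\pr m^X$. Indeed, $X$ can be given any value without changing the other values, by merging every trace with all suitably marked traces over $\{\pr x^X\}$. So the second claim follows from Lemma~\ref{lem:sep}.

If $\exists\Gamma=\Gamma$, then induction on formulas shows that $\Gamma$ contains every third-order definable relation, where numbers are treated as singleton reals. Let $H$ be a third-order definable hyperproperty over $\ap$. Encode traces over $\ap$ as reals by interleaving, and let $R(X)$ state that $X$ encodes a member of $H$. The condition ``$X(T)$ encodes $T|_\ap$'' is $\Delta^2_1$ and hence in $\Lg$. Its conjunction with $H_R$ projects to $H$, and its conjunction with $H_{\neg R}$ projects to the complement of $H$. Therefore, $H$ is in $\Lg$.
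\end{proof}

\begin{theorem}\label{thm:capture}
A hyperproperty is a $\hq$-projection if and only if it is $\Sigma^2_1$. It is expressible in $\hp$ if and only if it is third-order definable.
\end{theorem}

\begin{proof}
The first statement is Lemma~\ref{lem:sigma}. The semantics of a $\hp$ sentence is a third-order formula. Conversely, $\hp$ is closed under projection, so it satisfies $\exists\Gamma=\Gamma$, and Lemma~\ref{lem:gamma} applies.
\end{proof}

By~\cite{RZ}, the second statement also holds for second-order $\hl$.

\subsection{The Interpolation Closure under $V=L$}

An interpolant only has to separate two projections. So there is no evident reason why a logic with interpolation should contain the projections themselves. We show that it does if witnesses can be chosen canonically. For a set $E$ of reals and a real $r$, let $E_r=\{r'\mid\langle r,r'\rangle\in E\}$. We use the following classical fact (cf.~\cite{Addison}).

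\begin{lemma}\label{lem:wo}
Assume $V=L$. There is a well-order $\preceq$ of the sets of reals such that the relation
\[
\IS(E,Y)\quad:\Longleftrightarrow\quad\{E_r\mid r\subseteq\N\}=\{Z\mid Z\preceq Y\}
\]
is $\Sigma^2_1$, and such that for every $Y$ there is an $E$ with $\IS(E,Y)$.
\end{lemma}

\begin{proof}
Take the canonical well-order of $L$. We rely on standard facts about it~\cite[Chapter~13]{Jech}. There are $\aleph_1$ reals, and every set of reals lies in $L_\alpha$ for some limit $\alpha$ with $\omega_1<\alpha<\omega_2$. Each such $L_\alpha$ has size $\aleph_1$, is an initial segment of the well-order, and defines the well-order correctly by a fixed formula. In particular, $E$ exists for every $Y$. Also, there is a sentence $\sigma$ that holds in these $L_\alpha$ and whose transitive models are all limit levels of $L$.

Thus, $\IS(E,Y)$ holds if and only if there is a well-founded extensional binary relation on the reals that satisfies $\sigma$, in which every real as well as $E$ and $Y$ are represented, and in which the representatives of $E$ and $Y$ satisfy the definition of $\IS$. A binary relation on the reals is a third-order object. Well-foundedness is second-order, since a sequence of reals is encoded by one real. Representing a number is second-order for the same reason, and hence so is representing a real or a set of reals.
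\end{proof}

\begin{lemma}\label{lem:L}
Assume $V=L$. Every extension of $\hq$ with interpolation contains $\hp$.
\end{lemma}

\begin{proof}
Let $R(\bar a,Y)$ be in $\Gamma$, where $\bar a$ lists the other variables. By Lemma~\ref{lem:gamma} and Theorem~\ref{thm:capture}, it suffices to show that $\exists Y.\,R(\bar a,Y)$ is in $\Gamma$. We use Lemma~\ref{lem:gamma} throughout. Note that $\exists\Gamma$ contains all $\Sigma^2_1$ relations and is closed under conjunction and disjunction.

First, the relation $R(\bar a,E_r)$ in the variables $\bar a,E,r$ is in $\Gamma$. It is defined by $\exists Z.\,Z=E_r\wedge R(\bar a,Z)$, and its complement by $\exists Z.\,Z=E_r\wedge\neg R(\bar a,Z)$. Hence, $\Gamma$ also contains
\[
Q(\bar a,E,Y)\quad:\Longleftrightarrow\quad R(\bar a,Y)\wedge\forall r.\,\big(E_r=Y\vee\neg R(\bar a,E_r)\big).
\]

Second, let $R'(\bar a,Y)$ state that $Y$ is the $\preceq$-least set with $R(\bar a,Y)$. By Lemma~\ref{lem:wo}, $R'$ is defined by $\exists E.\,\IS(E,Y)\wedge Q(\bar a,E,Y)$, and its complement by $\exists E.\,\IS(E,Y)\wedge\neg Q(\bar a,E,Y)$. So $R'$ is in $\Gamma$.

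Third, every $\bar a$ has at most one $Y$ with $R'(\bar a,Y)$. Thus, the relations
\[
\exists Y.\,R'(\bar a,Y)\wedge r\in Y
\qquad\text{and}\qquad
\exists Y.\,R'(\bar a,Y)\wedge r\notin Y
\]
are disjoint, and some $S(\bar a,r)$ in $\Gamma$ separates the former from the latter. Let $D_{\bar a}=\{r\mid S(\bar a,r)\}$. We have no control over $D_{\bar a}$ if $\bar a$ has no witness. But if it has one, then $D_{\bar a}$ is the least witness. So $\bar a$ has no witness if and only if $R(\bar a,D_{\bar a})$ fails, that is, if and only if
\[
\exists Y.\ \big(\forall r.\ r\in Y\leftrightarrow S(\bar a,r)\big)\wedge\neg R(\bar a,Y).
\]
Hence, both $\exists Y.\,R(\bar a,Y)$ and its complement are in $\exists\Gamma$, and the relation is in $\Gamma$.
\end{proof}

\subsection{A Model without an Interpolation Closure}

We now construct two extensions with interpolation that have no interpolant in common for a certain entailment. The idea is to evaluate third-order formulas in a larger universe with the same reals. The resulting logic has interpolation, provided that every formula satisfiable in the larger universe is satisfied there by a set from the smaller one. We find two such universes that disagree about one set of traces.

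For the standard facts on forcing used below, see~\cite{Cummings,Jech}. Let $\PP$ be the poset of countable partial functions from $\omega_1$ to $\{0,1\}$, which adds a Cohen subset of $\omega_1$. Let $\QQ$ be the poset of countable partial functions from $\omega_2\times\omega_1$ to $\{0,1\}$. Neither adds countable sequences of ordinals, and we have $\PP\cong\PP\times\PP$ and $\QQ\cong\PP\times\QQ$. The poset $\PP$ forces the continuum hypothesis (CH). Under CH, both posets have the $\aleph_2$-chain condition and preserve cardinals.

Call a poset \emph{homogeneous} if any two conditions have extensions below which the poset is isomorphic. In this case, the trivial condition decides every statement about elements of the ground model. Both $\PP$ and $\QQ$ are homogeneous, and so are finite products of homogeneous posets.

In the next three lemmas, the universe $V$ is a $\PP$-generic extension of some model of ZFC. Since $\PP\cong\PP^3$, we can write $V=W[G_0][G_1]$, where $W$ satisfies CH and $G_0,G_1\colon\omega_1\to\{0,1\}$ are mutually $\PP$-generic over $W$. For $i\in\{0,1\}$, let $\CC_i\in V$ be the poset of closed bounded subsets of $\omega_1$ on which $G_1$ is constantly $i$, ordered by end extension. It adds a closed unbounded set (a \emph{club}) inside $G_1^{-1}(i)$~\cite{BHK}. It is homogeneous, because any two conditions have extensions with the same maximum. Let $N_i$ be a generic extension of $V$ by $\CC_i\times\QQ$. As usual, statements about $N_i$ abbreviate statements about the forcing relation in $V$.

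\begin{lemma}\label{lem:reflect}
Let $i\in\{0,1\}$.
\begin{enumerate}
\item $N_i$ is a $\QQ$-generic extension of $W[G_0]$. In particular, it has the same reals and the same $\omega_1$ as $V$.
\item Let $\phi(\bar X)$ be a third-order formula without parameters. If $N_i\models\exists\bar X.\,\phi(\bar X)$, then $N_i\models\phi(\bar X)$ for some $\bar X\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is a standard absorption argument. Work in $W[G_0]$, which satisfies CH. Consider the pairs $(p,c)$ such that $c$ is a nonempty closed bounded subset of $\omega_1$, $p\colon\max c+1\to\{0,1\}$, and $p$ is constantly $i$ on $c$. As $\PP$ adds no countable sets of ordinals, these pairs are dense in the iteration $\PP*\dot\CC_i$. After adding a root, they form a tree of height $\omega_1$. In this tree, every node has $\aleph_1$ immediate successors and every countable chain has a least upper bound. So the tree is isomorphic to $\omega_1^{<\omega_1}$. The same holds for the dense subset of $\PP$ consisting of the functions whose domain is an ordinal of the form $\omega\cdot\alpha$. Hence, $\PP*\dot\CC_i$ is equivalent to $\PP$, and $\QQ$ is the same poset in all models involved. The claim now follows from $\PP\times\QQ\cong\QQ$.

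For the second claim, note that $N_i$ is then also a $\QQ$-generic extension $W[K]$ of $W$. Let $N_i\models\phi(\bar X)$. The sets in $\bar X$ are subsets of the reals of $W$, of which there are $\aleph_1$. By the chain condition, $\bar X$ lies in $W'=W[K{\upharpoonright}(\alpha\times\omega_1)]$ for some $\alpha$ with $0<\alpha<\omega_2$. Here $W'$ is a $\PP$-generic extension of $W$, and $N_i$ is a $\QQ$-generic extension of $W'$. As $\QQ$ is homogeneous, $W'$ satisfies the sentence
\[
\text{``there are sets $\bar X$ of reals such that $\QQ$ forces $\phi(\bar X)$''.}
\]
As $\PP$ is homogeneous, this sentence also holds in $W[G_0]$. By the first claim, its witnesses in $W[G_0]\subseteq V$ satisfy $\phi$ in $N_i$.
\end{proof}

For a third-order formula $\phi(T)$ without parameters, define
\[
[\phi]_i=\{T\in V\mid T\text{ is a nonempty set of traces and }N_i\models\phi(T)\}.
\]
As $\CC_i\times\QQ$ is homogeneous, this is the set of those $T$ for which the trivial condition forces $\phi(T)$. So the family $\Lg_i$ of all hyperproperties $[\phi]_i$ belongs to $V$.

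\begin{lemma}\label{lem:two}
In $V$, both $\Lg_0$ and $\Lg_1$ are extensions of $\hq$ with interpolation.
\end{lemma}

\begin{proof}
Boolean operations and renaming can be applied to the defining formulas. Since $V$ and $N_i$ have the same traces, the same is true for uniform quantification. For the same reason, second-order formulas have the same meaning in both models, so $\Lg_i$ contains $\hq$.

Suppose that $[\phi_1]_i\models[\phi_2]_i$ in $V$, where $\phi_1$ is over $\ap_1$ and $\phi_2$ is over $\ap_2$. Then no nonempty $T\in V$ satisfies $\phi_1(T|_{\ap_1})\wedge\neg\phi_2(T|_{\ap_2})$ in $N_i$. By Lemma~\ref{lem:reflect}, no nonempty $T\in N_i$ does either. So $\phi_1$ entails $\phi_2$ in $N_i$. Let $\phi$ be the formula defining the projection of $\phi_1$ to $\ap_1\cap\ap_2$. By the proof of Lemma~\ref{lem:sep}, carried out in $N_i$, it is an interpolant there. Restricting the two entailments to the sets in $V$ shows that $[\phi]_i$ is an interpolant in $V$.
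\end{proof}

\begin{lemma}\label{lem:none}
In $V$, no extension of $\hq$ with interpolation is contained in both $\Lg_0$ and $\Lg_1$.
\end{lemma}

\begin{proof}
Identify traces over $\{\pr p\}$ with reals. For a set $Y$ of reals, let $o(Y)\subseteq\omega_1$ be the set of order types of the countable well-orders encoded by members of $Y$. Consider the conditions
\begin{align*}
\chi_1(T,Y)&:\quad o(Y)\text{ is a club and }o(Y)\subseteq o(T),\\
\chi_0(T,Y)&:\quad o(Y)\text{ is a club and }o(Y)\cap o(T)=\emptyset.
\end{align*}
Both are second-order, since countable ordinals are quantified and compared through their codes. Let $A_i$ be the hyperproperty defined in $V$ by $\exists Y.\,\chi_i(T,Y)$. Any two clubs intersect, so $A_1$ and $A_0$ are disjoint. By Lemma~\ref{lem:sigma}, they are $\hq$-projections. Hence, every extension with interpolation contains a hyperproperty separating $A_1$ from $A_0$. We show that no such $H$ lies in both $\Lg_0$ and $\Lg_1$.

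Suppose that $H=[\phi_0]_0=[\phi_1]_1$. Let $T^*\in V$ be the set of all codes of ordinals $\alpha$ with $G_1(\alpha)=1$. The club added by $\CC_i$ shows that $N_i\models\exists Y.\,\chi_i(T^*,Y)$.

If $T^*\notin H$, then $N_1$ satisfies $\exists T.\exists Y.\ T\neq\emptyset\wedge\chi_1(T,Y)\wedge\neg\phi_1(T)$. By Lemma~\ref{lem:reflect}, there are witnesses $T,Y\in V$. As $\chi_1$ is second-order, $\chi_1(T,Y)$ also holds in $V$. So $T\in A_1\setminus H$, which contradicts $A_1\subseteq H$.

If $T^*\in H$, then $N_0$ satisfies $\exists T.\exists Y.\ T\neq\emptyset\wedge\chi_0(T,Y)\wedge\phi_0(T)$. In the same way, we obtain some $T\in A_0\cap H$, which is again a contradiction.
\end{proof}

Our main result combines Lemma~\ref{lem:L} with Lemma~\ref{lem:two} and Lemma~\ref{lem:none}.

\begin{theorem}\label{thm:main}
Consider the extensions of $\hq$ that are closed under Boolean operations, renaming, and uniform quantification.
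\begin{enumerate}
\item If $V=L$, then $\hp$ is the least one with interpolation.
\item After adding a Cohen subset of $\omega_1$ to any model of ZFC, there is no least one with interpolation.
\end{enumerate}
Hence, if ZFC is consistent, then it decides neither whether $\hq$ has an interpolation closure nor whether $\hp$ is such a closure.
\end{theorem}

Both $L$ and its $\PP$-generic extensions satisfy the generalized continuum hypothesis, and they have the same traces. So the answer is determined neither by cardinal arithmetic nor by second-order arithmetic. Furthermore, in $\hp$, $\Lg_0$, and $\Lg_1$, our interpolants depend only on the premise and on the set of shared propositions. Theorem~\ref{thm:main} therefore also holds for this stronger property, known as uniform interpolation.

\section{Conclusion}

We showed that no extension of $\hl$ combines interpolation with decidable model-checking, as QPTL does for trace properties. The interpolation closure of $\hl$ is its computable infinitary version. For $\hq$, interpolation always requires all $\Delta^2_1$ hyperproperties. Under $V=L$ it requires all of $\hp$, that is, all hyperproperties definable in third-order arithmetic, while in other models there is no interpolation closure.

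We leave open whether an interpolation closure of $\hq$ can consistently exist and differ from $\hp$. In particular, we have not determined whether the $\Delta^2_1$ hyperproperties can consistently have interpolation.

\end{document}
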